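# How Local Is Resistance Curvature? Optimal Depth for Graph Neural Ricci Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Ricci Flow computes time-varying curvature with a local network, EdgeNet. Its approximation theorem covers a surrogate for resistance curvature but not the curvature itself. We determine how well depth $L$ can approximate the exact quantity. On every connected graph with $n\ge L+1$ nodes and arbitrary positive weights, wiring the boundary of each edge's receptive field recovers the relative resistances with total error at most $n/(L+1)-1$. Whenever $L+1$ divides $n$, no depth-$L$ rule that reads edge weights has a smaller worst-case error, whatever its width. We then consider the flow's cosine weights, which lie in $[\epsilon,2+\epsilon]$ with $0<\epsilon\le1$, on graphs with a fixed degree bound $\Delta\ge12$. The optimal error per node is $\Theta(1/L)$ for the velocity of the flow, uniformly in $\epsilon$, and $\Theta(\min\{1,1/(L\sqrt\epsilon)\})$ for the edge curvature. A sufficiently wide EdgeNet with a node coloring attains both rates.

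## 1 Introduction

Chen et al. (2025) evolve node features so that their similarities follow a discrete Ricci flow. The weights change at every step, so the curvature must be recomputed cheaply. Their Theorem 5 shows that one or two layers of an auxiliary network, EdgeNet, can represent Forman curvature, Ollivier curvature and *approximate* resistance curvature to any precision. In the last of these, each effective resistance is replaced by a formula in two weighted degrees.

We ask how far this theorem extends to the exact resistance curvature of Devriendt & Lambiotte (2022). For a single edge, an obstruction is known: its resistance can depend on distant parts of the graph (Cai et al., 2023). A network evaluates all edges at once, however, so the natural measure is the total error.

The difficulty is that the flow chooses the weights, and they may be as small as $\epsilon$. Standard local estimators truncate a random-walk series and rely on a spectral gap (Andoni et al., 2019; Peng et al., 2021). Without a gap, one can still bound the number of small eigenvalues of an unweighted graph (Lyons & Oveis Gharan, 2018). With unrestricted weights, half of the eigenvalues can be arbitrarily small, and every fixed truncation can fail on about half of the edges. It is therefore unclear whether any fixed depth gives a small error for all weights.

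We show that it does, and we find the optimal error. Our contributions are:

1. We prove a wired form of Foster's theorem for arbitrary positive weights. It bounds the total error of relative resistances at depth $L$ by $n/(L+1)-1$ when $n\ge L+1$ (Theorem 1).
2. We prove a lower bound of $\lfloor n/(L+1)\rfloor-1$ against all depth-$L$ rules that read weights, on planar graphs of maximum degree three (Theorem 2). This gives the exact minimax error at every depth when $L+1$ divides $n$.
3. For cosine weights and a fixed degree bound $\Delta\ge12$, we determine the optimal error of the flow's velocity and of the edge curvature up to constants (Theorem 4). The two differ by a factor of up to $\epsilon^{-1/2}$.

## 2 Preliminaries

**Notations.** Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and weights $w_e>0$. Distances count edges, and $W_x=\sum_{y\sim x}w_{xy}$. For $e=i\sim j$, put $b_e=\delta_i-\delta_j$. The Laplacian is $Q=\sum_e w_eb_eb_e^T$, and the energy of $f\in\mathbb R^V$ is $\mathcal E(f)=f^TQf$.

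**Resistance curvature.** The effective resistance of an edge is $r_e=b_e^TQ^+b_e$. Its *relative resistance* is $\ell_e=w_er_e\in(0,1]$, also called its leverage score. Foster's theorem states that $\sum_e\ell_e=n-1$ (see Lyons & Peres, 2016). With $s_i=\sum_{e\ni i}\ell_e$, the node and edge curvatures are

$$p_i=1-\frac{s_i}{2},\qquad \kappa_e=\frac{c-s_i-s_j}{r_e}.\tag{1}$$

Devriendt & Lambiotte (2022) take $c=4$, while Equation (15) of Chen et al. (2025) has $c=2$. Our results hold for both.

**Attributed weights.** Following Chen et al. (2025), unit feature vectors $h_i$ define

$$w_{ij}=\langle h_i,h_j\rangle+1+\epsilon\in[\epsilon,2+\epsilon].\tag{2}$$

We assume $0<\epsilon\le1$. The flow is $\partial_tw_e=-w_e\kappa_e$. We call $w_e\kappa_e$ its *velocity*, ignoring the sign. The aggregation coefficient of Graph Neural Ricci Flow is this velocity multiplied by a function of the two endpoint features.

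**Local rules.** An EdgeNet layer updates edge states by

$$z_{ij}\leftarrow \mathrm{MLP}_2\Big(\sum_{u\sim i}\mathrm{MLP}_1(z_{ui})\,\Big\|\,z_{ij}\,\Big\|\sum_{v\sim j}\mathrm{MLP}_1(z_{vj})\Big).\tag{3}$$

For $L\ge1$, let $U_L(e)$ be the set of nodes within distance $L-1$ of an endpoint of $e$. After $L$ layers, the state of $e$ depends only on the inputs at edges that meet $U_L(e)$. These edges form the *view* of $e$.

- A *depth-$L$ rule* outputs at each edge an arbitrary function of the weights in its view.
- A *depth-$L$ feature rule* outputs an arbitrary function of the features of the nodes within distance $L$ of the edge.

The functions may depend on $e$, $\epsilon$ and the entire unweighted graph. Thus these classes contain EdgeNets of any width, with weights or features as input and with any positional encoding of the topology. Every depth-$L$ rule is a depth-$L$ feature rule.

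**Wired resistance.** Short together all nodes outside $U_L(e)$, and let $r_e^{(L)}$ be the resulting resistance of $e$. By Dirichlet's principle,

$$r_e^{(L)}=\max_f\big\{2b_e^Tf-\mathcal E(f)\big\},\qquad \frac1{r_e^{(L)}}=\min_f\big\{\mathcal E(f):b_e^Tf=1\big\},\tag{4}$$

where $f$ is supported in $U_L(e)$. Removing the support constraint gives $r_e$, so $r_e^{(L)}\le r_e$. The quantity $\ell_e^{(L)}=w_er_e^{(L)}$ is a depth-$L$ rule. Substituting wired resistances in (1) defines $s_i^{(L)}$, $p_i^{(L)}$ and $\kappa_e^{(L)}$.

## 3 Approximating Resistances on Weighted Graphs

Consider first the estimators

$$\hat\ell_e=w_e\,b_e^TW^{-1/2}\,\psi(W^{-1/2}QW^{-1/2})\,W^{-1/2}b_e,$$

where $W=\mathrm{diag}(W_x)$ and $\psi$ is a fixed polynomial. Truncated random-walk series have this form. Take a path whose weights alternate $1,\theta,1,\dots,\theta,1$. Every edge has $\ell_e=1$, but on the edges of weight $\theta$ we have $|\hat\ell_e|\le2\theta\max_{[0,2]}|\psi|$. As $\theta\to0$, the total error is at least about $n/2$, whatever the degree of $\psi$.

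### 3.1 A wired Foster inequality

Wiring does not suffer from this problem.

> **Theorem 1.** *For every connected graph with arbitrary positive weights and $n\ge L+1$ nodes,*
> $$\sum_e\ell_e^{(L)}\ge n-\frac n{L+1},\qquad\text{and hence}\qquad \sum_e\big|\ell_e-\ell_e^{(L)}\big|\le\frac n{L+1}-1 .$$

The idea is to stop a random walk according to the number of distinct nodes it has visited. A walk that is trapped on heavy edges then spends none of its budget. The number of distinct nodes is unchanged when a path is reversed, so the stopped Green function is symmetric. This symmetry turns the error into a trace that can be bounded entry by entry.

### 3.2 The exact minimax error

> **Theorem 2.** *Let $n\ge2(L+1)$. There is a connected planar graph with $n$ nodes and maximum degree at most three on which every depth-$L$ rule $\hat\ell$ satisfies*
> $$\sup_{w>0}\sum_e|\hat\ell_e-\ell_e|\ge\Big\lfloor\frac n{L+1}\Big\rfloor-1,\qquad \sup_{w>0}\max_e|\hat\ell_e-\ell_e|\ge\frac12 .$$
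> *Both bounds also hold in the limit $\epsilon\to0$ for the weights (2), with features in $\mathbb R^6$. For feature rules, this limiting statement holds with $L+2$ in place of $L+1$ throughout.*

When $L+1$ divides $n$, the minimax total error is therefore exactly $n/(L+1)-1$. Learning cannot improve on wiring in the worst case, and the constant in Theorem 1 is best possible. The second bound shows that no fixed depth gives arbitrary precision at every edge. The surrogate resistance of Chen et al. (2025) is a depth-one rule, so its worst-case total error in $\ell$ is at least $\lfloor n/2\rfloor-1$.

The hard graph is a ladder with long, heavy rungs and two light rails. The heavier rail has relative resistance close to one, and the lighter rail close to zero. Neither rail can see the other. We choose the two weights so that its own weight also gives a rail almost no information about which is heavier.

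> **Corollary 3.** *For arbitrary positive weights and $n\ge L+1$, we have $\sum_i|p_i^{(L)}-p_i|\le n/(L+1)-1$. For $n\ge2(L+2)$, every rule that estimates $p_i$ from the weights in the depth-$L$ views of the edges at $i$ has worst-case total error at least $\lfloor n/(L+2)\rfloor-2$.*

## 4 Approximating Curvature on Attributed Graphs

### 4.1 Velocity and curvature have different rates

For an edge quantity $T$, define the optimal error per node by

$$\mathrm{Err}_T(L,\epsilon)=\sup_G\ \inf_{\hat T}\ \sup_h\ \frac1n\sum_e|\hat T_e-T_e|.$$

Here $G$ ranges over connected graphs of maximum degree at most $\Delta$, $\hat T$ over depth-$L$ feature rules, and $h$ over unit features with the weights (2).

> **Theorem 4.** *Fix $\Delta\ge12$ and $c\in\{2,4\}$. For all $L\ge1$ and $0<\epsilon\le1$,*
> $$\mathrm{Err}_{w\kappa}(L,\epsilon)=\Theta\Big(\frac1L\Big),\qquad \mathrm{Err}_{\kappa}(L,\epsilon)=\Theta\Big(\min\Big\{1,\frac1{L\sqrt\epsilon}\Big\}\Big),$$
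> *with constants depending only on $\Delta$. The upper bounds are attained by rules that read only weights. The lower bounds hold on arbitrarily large graphs with features in $\mathbb R^2$.*

For a small target error $\delta$, the velocity needs $\Theta(1/\delta)$ layers, and the curvature needs $\Theta(1/(\delta\sqrt\epsilon))$. The parameter $\epsilon$ therefore affects the depth only if the network is asked to output the curvature itself. To drive the flow, it is enough to predict $w\kappa$ directly.

The factor $\epsilon^{-1/2}$ has a geometric explanation. A matching of $1/\epsilon$ edges of weight $\epsilon$ has unit conductance. So does a bundle of $\epsilon^{-1/2}$ heavy paths of length $\epsilon^{-1/2}$, and the two have about the same number of edges. We alternate them around a ring. A depth-$L$ view then contains only about $L\sqrt\epsilon$ unit resistors, and a constant fraction of the edges is sensitive to the unseen remainder.

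### 4.2 Realizing the rates via EdgeNet

Color the nodes so that any two within distance $2L+1$ have different colors. A greedy procedure finds such a coloring $\chi$ with at most $\Delta^{2L+2}$ colors. It depends only on the topology, so it is computed once.

> **Proposition 5.** *Fix $\Delta\ge2$, $L\ge1$, $\epsilon$ and $\xi>0$. There is one $L$-layer EdgeNet with the following property. On every graph of maximum degree at most $\Delta$ with weights in $[\epsilon,2+\epsilon]$, it maps the inputs $(w_{ij},\chi(i),\chi(j))$ to $\ell_e^{(L)}$, with error at most $\xi$ at every edge. If $L\ge2$, it also outputs $\kappa_e^{(L-1)}$ and $w_e\kappa_e^{(L-1)}$ to the same accuracy.*

**Computational complexity.** The network does not depend on $n$, so it runs in time $O(|E|)$. The constant depends on $\Delta$, $L$, $\epsilon$ and $\xi$, and the edge states in our construction have size exponential in $L$. We optimize depth only.

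## 5 Conclusion

A network of bounded depth cannot compute exact resistance curvature at every edge. It can approximate relative resistances on average for all positive weights, and wiring is minimax optimal for this task. On bounded-degree attributed graphs, the optimal rate for the flow's velocity is independent of $\epsilon$, while the rate for the curvature is not.

These results concern evaluation at a given state. They do not address the accumulation of error along a trajectory, or architectures with graph-wide pooling. Whether polynomial width suffices at the optimal depth remains open.

## A Related Work

### A.1 Local estimation of resistance

Andoni et al. (2019) and Peng et al. (2021) give local algorithms for well-connected graphs, and Cui et al. (2026) prove query bounds in terms of the spectral gap. Cai et al. (2023) show that approximating the resistance of one prescribed edge can require $\Omega(n)$ queries. The surrogate used by Chen et al. (2025) is based on Radl et al. (2009). Our upper bounds make no spectral assumption, and our lower bounds concern the sum over all edges.

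### A.2 Foster's theorem and spanning trees

The case $L=1$ of Theorem 1 is the classical lower bound on resistance by weighted degrees. Nachmias & Peres (2020) and Kúsz (2025) combine such bounds with Foster's theorem on regular graphs of high degree and on balanced networks. Aldous & Lyons (2007) show that the wired spanning forest of an infinite unimodular network has expected degree two. This is a qualitative counterpart of Theorem 1, without a rate.

Lyons & Oveis Gharan (2018) show that, in a connected unweighted graph, the fraction of nontrivial eigenvalues of the lazy Laplacian below $\delta$ is less than $20\delta^{1/3}$. They use this to estimate the number of spanning trees locally. The alternating path in Section 3 shows that no such spectral bound holds uniformly in the weights.

For minimum spanning trees, an analogous $n/k$ error comes from the fact that at most $n/k$ components have $k$ or more nodes (Chazelle et al., 2005). We know of no earlier bound for resistances that tends to zero with $L$ uniformly in the weights.

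### A.3 Limits of local networks

Loukas (2020) relates message passing to distributed algorithms, and Proposition 5 is an instance of that simulation. Micaletto & Nigrelli (2026) determine the range of Ollivier curvature consistent with given local data. The choice of rail weights in Theorem 2 adapts the two-envelope paradox (Littlewood, 1953). The cutoff identity in Lemma B.4 is the standard localization formula (Agmon, 1982).

## B Proof

We use Rayleigh monotonicity and Thomson's principle, which says that resistance is the least energy of a unit flow (Lyons & Peres, 2016). We also use the following expanders.

**Lemma B.1.** *There is an absolute constant $\lambda\in(0,1]$ such that, for every $D\ge2$, some simple graph $X_D$ on $D^2$ nodes has maximum degree at most $8$ and second Laplacian eigenvalue at least $\lambda$.*

*Proof.* The Margulis–Gabber–Galil multigraph on $\mathbb Z_D^2$ is $8$-regular, with second adjacency eigenvalue at most $5\sqrt2$ (Hoory et al., 2006, Theorem 8.2). Deleting loops and merging parallel edges reduces its Laplacian form by a factor of at most $8$. ∎

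### B.1 Proof of Theorem 1

Put $k=L+1\le n$. Let $(X_t)$ be the random walk with transitions $P(x,y)=w_{xy}/W_x$. For $1\le m\le k$, let $\tau_m$ be the first time at which it has visited $m$ distinct nodes. Then $\tau_1=0$, and each $\tau_m$ has finite mean. Define

$$\Gamma_m(x,y)=\frac1{W_y}\,\mathbb E_x\,\#\{t<\tau_m:X_t=y\},\qquad N_m(x,y)=\mathbb P_x(X_{\tau_m}=y).$$

*Symmetry and support.* The event $t<\tau_m$ means that $X_0,\dots,X_t$ contains fewer than $m$ distinct nodes. Hence

$$\Gamma_m(x,y)=\frac1{W_xW_y}\sum_{(x_0,\dots,x_t)}W_{x_0}\prod_{a<t}P(x_a,x_{a+1}),$$

where the sum runs over all walks from $x$ to $y$ with fewer than $m$ distinct nodes. Reversing a walk preserves both this restriction and the summand, so $\Gamma_m$ is symmetric. Such a walk has at most $L$ distinct nodes. Therefore $\Gamma_m(x,y)=0$ if the distance from $x$ to $y$ exceeds $L-1$.

*The stopped walk.* We have $(Qf)(y)=W_y(f-Pf)(y)$. Telescoping up to time $\tau_m$ and using the Markov property gives

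$$\mathbb E_xf(X_{\tau_m})=f(x)-\mathbb E_x\sum_{t<\tau_m}(f-Pf)(X_t)=f(x)-(\Gamma_mQf)(x).$$

Thus $N_m=I-\Gamma_mQ$. Now set

$$K=\frac1k\sum_{m=1}^k\Gamma_m,\qquad M=I-KQ=\frac1k\sum_{m=1}^kN_m.$$

The rows of $M$ sum to one. The nodes $X_{\tau_1},\dots,X_{\tau_k}$ are distinct, so $0\le M(x,y)\le1/k$. Consequently,

$$\operatorname{tr}(M^2)=\sum_{x,y}M(x,y)M(y,x)\le\frac nk.\tag{5}$$

*Test functions.* The vector $Kb_e$ is supported in $U_L(e)$. Use it in (4), multiply by $w_e$ and sum over $e$. Since $K$ is symmetric and $\sum_ew_eb_eb_e^T=Q$,

$$\sum_e\ell_e^{(L)}\ge2\operatorname{tr}(KQ)-\operatorname{tr}(KQKQ)=n-\operatorname{tr}(M^2)\ge n-\frac nk.$$

The error bound follows from $\ell_e^{(L)}\le\ell_e$ and Foster's theorem. ∎

### B.2 Proof of Theorem 2 and Corollary 3

*The graph.* Let $k=L+1$ and $m=\lfloor n/k\rfloor\ge2$. Take $m$ disjoint paths with $k$ nodes each, called rungs. Rung $t$ has ends $u_t$ and $v_t$. For $t<m$, add the rail edges $u_tu_{t+1}$ and $v_tv_{t+1}$. Attach the remaining $n-mk$ nodes as a pendant path at $u_1$. This graph is planar and has maximum degree at most three.

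Give the edges of the first rail weight $\alpha$ and those of the second weight $\beta$. Give all other edges a fixed weight that is at least $1$. The rails are at distance $k-1=L$, so the view of an edge in one rail contains no edge of the other.

*Relative resistances.* Let $e=u_tu_{t+1}$. The edges $e$ and $v_tv_{t+1}$ form a cut, so $r_e\ge1/(\alpha+\beta)$. The route through two rungs and $v_tv_{t+1}$ gives $r_e\le1/\beta+2k$. For $0<\eta\le1/(2k)$ and $\alpha,\beta\le\eta$, it follows that

$$\beta=\eta\alpha\ \Longrightarrow\ \ell_e\ge1-\eta,\qquad \alpha=\eta\beta\ \Longrightarrow\ \ell_e\le2\eta.\tag{6}$$

The same holds with the rails exchanged.

*The instances.* Consider the $2J$ weightings

$$(\alpha,\beta)=(\eta^a,\eta^{a'}),\qquad 1\le a,a'\le J+1,\quad |a-a'|=1.$$

Fix a rail edge and an exponent $a\in\{2,\dots,J\}$. Exactly two instances give its rail the weight $\eta^a$, and the rule returns the same value in both. By (6), the two errors sum to at least $1-3\eta$. The error at this edge, averaged over the instances, is therefore at least

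$$\frac{(J-1)(1-3\eta)}{2J}.$$

There are $2(m-1)$ rail edges. Letting $\eta\to0$ and $J\to\infty$ proves both bounds.

*Features.* Suppose $\epsilon\le\eta^{J+1}$, and let $\mathbf e_1,\dots,\mathbf e_6$ be an orthonormal basis. Choose $\phi$ with $\cos\phi=\alpha-1-\epsilon$, and set

$$h_{u_t}=\cos(t\phi)\,\mathbf e_1+\sin(t\phi)\,\mathbf e_2.$$

Define $h_{v_t}$ in the same way from $\beta,\mathbf e_3,\mathbf e_4$. Alternate $\mathbf e_5$ and $\mathbf e_6$ along the interior of each rung and along the pendant path. Then (2) gives rail weights $\alpha,\beta$ and weight $1+\epsilon$ elsewhere, so the argument above applies. For feature rules, take $k=L+2$. Every node of the other rail is then at distance more than $L$, and the same argument applies again.

*Node curvature.* Since $\ell_e^{(L)}\le\ell_e$, we have $\sum_i|p_i^{(L)}-p_i|=\sum_e(\ell_e-\ell_e^{(L)})$. This gives the upper bound.

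For the lower bound, take $k=L+2$ and weight $1$ off the rails. The views of the edges at $u_t$ miss the other rail. For $1<t<m$, the rung edge at $u_t$ has relative resistance at least $1/W_{u_t}\ge1-2\eta$. In the two cases of (6), we therefore have $s_{u_t}\ge3-4\eta$ and $s_{u_t}\le1+4\eta$, respectively. The values of $p_{u_t}$ differ by at least $1-4\eta$. Averaging as before over the $2(m-2)$ inner rail nodes gives $m-2$ in the limit. ∎

### B.3 Proof of Theorem 4: upper bounds

Write $C_e=1/r_e$, $C_e^{(L)}=1/r_e^{(L)}$ and $\Lambda=3\Delta$. Testing (4) with $\delta_i$ gives $C_e\le C_e^{(L)}\le W_i\le\Lambda$. If $n\le L$, then $U_L(e)=V$ and wiring is exact. So Theorem 1 gives, for every $n$,

$$\sum_e\big(\ell_e-\ell_e^{(L)}\big)\le n/L.\tag{7}$$

To control the curvature, we compare wiring with a uniform leak to ground. For $\mu>0$, put

$$R_\mu=(Q+\mu I)^{-1},\qquad C_e(\mu)=\frac1{b_e^TR_\mu b_e},\qquad f_e^\mu=C_e(\mu)R_\mu b_e.$$

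Then $b_e^Tf_e^\mu=1$, $C_e(0^+)=C_e$, and differentiation gives $\frac{d}{d\mu}C_e(\mu)=\|f_e^\mu\|^2$.

**Lemma B.2.** *For every edge $e$, node $x$ and $\mu>0$, we have $|f_e^\mu(x)|\le1$.*

*Proof.* Let $e=i\sim j$ and $f=f_e^\mu$, so that $(Q+\mu I)f=C_e(\mu)(\delta_i-\delta_j)$. Summing the coordinates gives $\sum_xf(x)=0$. Hence $f$ has a positive maximum and a negative minimum. At the maximum, $(Q+\mu I)f$ is positive, so the maximum is at $i$. Likewise, the minimum is at $j$. Now use $f(i)-f(j)=1$. ∎

**Lemma B.3.** *For $0<\mu\le1$,*
$$\sum_e\big(C_e(\mu)-C_e\big)\le4(\Lambda+1)\,n\sqrt{\Delta\mu/\epsilon}.$$

*Proof.* Fix a node $x$ and $0<\nu\le\mu$, and let $g=R_\nu\delta_x$. The maximum principle gives $g\ge0$, and summing $(Q+\nu I)g=\delta_x$ gives $\sum_yg(y)=1/\nu$. By symmetry of $R_\nu$, we have $f_e^\nu(x)=C_e(\nu)\,b_e^Tg$. Also,

$$C_e(\nu)=\min\{\mathcal E(f)+\nu\|f\|^2:b_e^Tf=1\}\le\Lambda+1.$$

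Fix a level $t>0$. At most $\Delta/(\nu t)$ edges meet the set $\{g>t\}$. By Lemma B.2, each contributes at most one to $\sum_ef_e^\nu(x)^2$.

Let $E'$ be the set of remaining edges, and let $\bar g=\min(g,t)$. The product $(b_e^T\bar g)(b_e^Tg)$ is nonnegative on every edge and equals $(b_e^Tg)^2$ on $E'$. Thus

$$\epsilon\sum_{e\in E'}(b_e^Tg)^2\le\bar g^TQg=\bar g(x)-\nu\,\bar g^Tg\le t.$$

Combining the two classes of edges and optimizing over $t$,

$$\sum_ef_e^\nu(x)^2\le\min_{t>0}\Big\{\frac\Delta{\nu t}+\frac{(\Lambda+1)^2t}\epsilon\Big\}=2(\Lambda+1)\sqrt{\frac\Delta{\nu\epsilon}}.$$

Sum over $x$ and integrate over $\nu\in(0,\mu)$. ∎

**Lemma B.4.** *For $\mu=L^{-2}$ and every edge $e$,*
$$C_e^{(L)}-C_e\le(1+\Lambda/2)\big(C_e(\mu)-C_e\big).$$

*Proof.* Let $f=f_e^\mu$ and $\varphi(x)=\max\{0,1-\mathrm{dist}(x,e)/L\}$. The product $\varphi f$ is supported in $U_L(e)$ and satisfies $b_e^T(\varphi f)=1$. Expanding edge by edge gives

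$$C_e^{(L)}\le\mathcal E(\varphi f)=(\varphi^2f)^TQf+\sum_{xy\in E}w_{xy}f(x)f(y)\big(\varphi(x)-\varphi(y)\big)^2.$$

The first term equals $C_e(\mu)-\mu\|\varphi f\|^2\le C_e(\mu)$. The second is at most $(\Lambda/2)\mu\|f\|^2$, because $\varphi$ changes by at most $1/L$ across an edge. Finally, $C_e(\mu)=\mathcal E(f)+\mu\|f\|^2\ge C_e+\mu\|f\|^2$. ∎

*Completion of the upper bounds.* Put $\sigma_i=s_i-s_i^{(L)}\ge0$. Since $|c-s_i-s_j|\le2\Delta$,

$$|\kappa_e^{(L)}-\kappa_e|\le2\Delta\big(C_e^{(L)}-C_e\big)+\Lambda(\sigma_i+\sigma_j).\tag{8}$$

By (7), $\sum_{ij\in E}(\sigma_i+\sigma_j)\le2\Delta n/L$. Moreover,

$$w_e\big(C_e^{(L)}-C_e\big)=C_eC_e^{(L)}\big(\ell_e-\ell_e^{(L)}\big)\le\Lambda^2\big(\ell_e-\ell_e^{(L)}\big).$$

Multiplying (8) by $w_e\le3$ and summing gives

$$\sum_ew_e|\kappa_e^{(L)}-\kappa_e|=O_\Delta(n/L).$$

Summing (8) directly and applying Lemmas B.3 and B.4 gives

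$$\sum_e|\kappa_e^{(L)}-\kappa_e|=O_\Delta\big(n/(L\sqrt\epsilon)\big).$$

The estimator $\kappa^{(L)}$ is a rule of depth $L+1$, so at depth $L\ge2$ we use $\kappa^{(L-1)}$. The zero estimator has total error $O_\Delta(n)$ for both targets. It covers $L=1$ and the first term of the minimum. ∎

### B.4 Proof of Theorem 4: lower bounds

Suppose two feature assignments agree within distance $L$ of every edge in a set $F$. On one of them, any depth-$L$ feature rule has total error at least

$$\frac12\sum_{e\in F}|T_e-T'_e|.\tag{9}$$

Primes refer to the second assignment. Let $g_0,g_0^\perp$ be an orthonormal basis of $\mathbb R^2$, and put $\omega=2+\epsilon$.

**A cycle gives $\Omega(1/L)$.** Take the cycle on $\mathbb Z_{8L}$. The first assignment is $g_0$ everywhere. The second uses $g_0^\perp$ at the nodes $3L+1,3L+3,\dots,7L-1$, which changes $4L$ weights from $\omega$ to $1+\epsilon$. Let $F$ consist of the edges $\{i,i+1\}$ with $0\le i<2L$. The assignments agree within distance $L$ of $F$.

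If the resistances $1/w_e$ around the cycle sum to $\rho$, an edge of weight $\omega$ has $\ell=1-1/(\omega\rho)$. Here $\omega\rho=8L$, and $\omega\rho'\ge10L$ because $\omega/(1+\epsilon)\ge3/2$. Hence $\ell'-\ell\ge1/(40L)$.

On $F$, we have $\kappa=c\omega/\ell-4\omega$, so $|\kappa-\kappa'|\ge1/(10L)$. By (9), the error per node is at least $1/(80L)$, for both $\kappa$ and $w\kappa$.

**A ring of expanders gives the dependence on $\epsilon$.** Let $D=\min\{L,\lfloor\epsilon^{-1/2}\rfloor\}$, and let $D_0\ge2$ be an absolute integer constant chosen below. If $D<D_0$, then $\min\{1,1/(L\sqrt\epsilon)\}\le D_0/L$ and the cycle suffices. Assume from now on that $D\ge D_0$, and put

$$N=D^2,\qquad a=\lceil L/D\rceil,\qquad q=4a\le8L/D.$$

*The graph.* Take copies $A_1,B_1,\dots,A_q,B_q$ of $X_D$, called blocks.

- Join $A_t$ to $B_t$ by a perfect matching $M_t$.
- For $t<q$, join $B_t$ to $A_{t+1}$ by a bundle of $D$ node-disjoint paths with $D$ edges each.
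- Attach two leaves to every block node.

Call this graph the *chain*. Choose $o\in A_1$ and $o^*\in B_q$, and join them by a *closing path* with $q$ edges. The resulting graph has maximum degree at most $12$ and $n\le8qN$ nodes.

*The features.* Since $1/N\ge\epsilon$, there is a unit vector $g_1\in\mathbb R^2$ with $\langle g_0,g_1\rangle=1/N-1-\epsilon$. Give $A_t$ the feature $g_{(t-1)\bmod2}$ and $B_t$ the feature $g_{t\bmod2}$. Bundles and leaves inherit the features of their blocks. Matching edges then have weight $1/N$, and all other chain edges have weight $\omega$.

Both $o$ and $o^*$ have feature $g_0$. Along the closing path, the first assignment is constantly $g_0$, and the second alternates $g_0$ and $g_0^\perp$. The resistances of this path are

$$z=\frac q{2+\epsilon},\qquad z'=\frac q{1+\epsilon},\qquad\text{so that}\quad z'-z\ge\frac q6,\quad z'\le q.$$

Let $F=M_{a+1}\cup\dots\cup M_{3a}$. A path from $F$ to $\{o,o^*\}$ crosses at least $a$ bundles and so has length at least $L$. Thus the assignments agree within distance $L$ of $F$.

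*Two flow estimates.* By Lemma B.1, a demand vector $y$ with zero sum can be routed inside a block with energy at most $\|y\|^2/\lambda$. A uniform unit flow across a matching has energy $1$. Across a bundle, it has energy at most $1$.

For $e=i\sim j\in F$, spread a unit flow from $i$ uniformly over its block, send it across the matching, and collect it at $j$. This gives $r_e,r_e'\le1+2/\lambda$, and hence

$$C_e,\ C_e'\ge\lambda/3.\tag{10}$$

Let $\rho$ be the resistance between $o$ and $o^*$ in the chain alone. Route a unit flow uniformly across every matching and bundle. In each block, the demand is a difference of two probability vectors, so its squared norm is at most $2$. Therefore $\rho\le4q/\lambda+2q\le6q/\lambda$.

*The effect of the closing path.* Let $Q_0$ be the Laplacian of the chain, and put $d_e=b_e^TQ_0^+(\delta_o-\delta_{o^*})$. This is the potential drop across $e$ under a unit current from $o$ to $o^*$. The closing path acts as a single resistor, so the Sherman–Morrison formula gives $r_e=b_e^TQ_0^+b_e-d_e^2/(\rho+z)$ for every chain edge. Hence

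$$r_e'-r_e=\gamma d_e^2,\qquad \gamma=\frac1{\rho+z}-\frac1{\rho+z'}\ge\frac{\lambda^2}{294\,q}.\tag{11}$$

Each $M_t$ is a cut of the chain and carries the whole unit current. Orienting it from $A_t$ to $B_t$, we get $\sum_{e\in M_t}d_e=N$. By Cauchy–Schwarz, $\sum_{e\in M_t}d_e^2\ge N$. There are $q/2$ matchings in $F$, so (10) and (11) yield

$$\sum_{e\in F}(C_e-C_e')=\sum_{e\in F}C_eC_e'\,\gamma d_e^2\ge c_0N,\qquad c_0=\frac{\lambda^4}{5292}.\tag{12}$$

*The numerator does not cancel this change.* Put $\zeta_e=c-s_i-s_j$. The two leaf edges at a block node $i$ contribute $2$ to $s_i$. Let $W_i^*$ be the total weight of the other edges at $i$. Testing with the indicator of $i$ and its leaves shows that each of these edges has resistance at least $1/W_i^*$. Together they contribute at least $1$. Thus $\zeta_e\le c-6\le-2$ on $F$.

The edges of $F$ are pairwise disjoint, and only chain edges meet them. Using (11) and $\sum_{e\in\text{chain}}w_ed_e^2=\rho$,

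$$\sum_{e\in F}|\zeta_e-\zeta_e'|\le2\sum_{e\in\text{chain}}(\ell_e'-\ell_e)=2\gamma\rho\le2.$$

Now $\kappa_e-\kappa_e'=\zeta_e(C_e-C_e')+(\zeta_e-\zeta_e')C_e'$ and $C_e'\le36$. By (12),

$$\sum_{e\in F}|\kappa_e-\kappa_e'|\ge2c_0N-72\ge c_0N,$$

provided that $D_0^2\ge72/c_0$. By (9), the error per node is at least

$$\frac{c_0}{16q}\ge\frac{c_0D}{128L}\ge\frac{c_0}{256}\min\Big\{1,\frac1{L\sqrt\epsilon}\Big\}.$$

**Arbitrarily large graphs.** Join any number of copies of either example in a row by bridges. Attach the bridges at node $5L$ of the cycle, or at the node of the closing path two steps from $o$. These nodes have degree at most four afterwards and lie at distance more than $L$ from $F$. Bridges do not change resistances within a copy. The curvatures on $F$, and hence the bounds per node, are unchanged. ∎

### B.5 Proof of Proposition 5

Any two nodes in a depth-$L$ view are within distance $2L+1$, so their colors differ. After $t$ layers, the state of $e$ will store its endpoint colors and two tables indexed by unordered pairs of colors. The table $I$ marks the edges in the depth-$t$ view, and the table $Y$ holds their weights. For $t=0$, the view is $e$ alone, and the tables are determined by the input.

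The depth-$(t+1)$ view of $e$ is the union of the depth-$t$ views of the edges that meet $e$. Let $I_\Sigma$ and $Y_\Sigma$ be the sums of their tables, as supplied by (3). The entrywise updates

$$I=\min(1,I_\Sigma),\qquad Y=Y_\Sigma/\max(1,I_\Sigma)$$

produce the tables of the larger view, and both are continuous.

After $L$ layers, the state determines $\ell_e^{(L)}$ and, for $L\ge2$, also $\kappa_e^{(L-1)}$ and $w_e\kappa_e^{(L-1)}$. There are finitely many colored views. For each, the outputs are continuous in the weights, which range over a compact box. Different colored views have different discrete data, so the output map is continuous on a compact set and extends continuously to the ambient space. We absorb this map into the last layer.

The computation is now a fixed finite composition of continuous maps and sums of at most $\Delta$ terms. Approximate each map by an MLP, uniformly on a compact neighborhood of its possible inputs (Hornik et al., 1989). By uniform continuity, sufficiently accurate approximations give error at most $\xi$. None of these choices depends on the graph. ∎
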